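# A Short Proof of the Characterization of Safe Opponent Exploitation in Strategic-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider safe play in a finitely repeated, finite two-player zero-sum game: play that earns at least the value of the game per round, in expectation, against every opponent. Ganzfried and Sandholm characterized safety in strategic-form games, for strategies whose mixed action is determined by the opponent's past actions. Such a strategy is safe exactly when it never risks more than its accumulated expected profit. We prove both directions at once by a chain of three equalities between minima. The proof does not use the minimax theorem, and it gives the exact worst-case loss of every such strategy. For extensive-form games with perfect recall, we prove by one inequality that the analogous condition is sufficient. We show by example that it is not necessary, contrary to the published statements, and we give a corrected characterization for strategies that depend only on public observations.

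**Additional Key Words and Phrases:** Game theory, repeated games, opponent exploitation

## 1. INTRODUCTION

A player who meets the same opponent many times can secure the value of a zero-sum game by repeating a minimax strategy. She may earn more by adapting to his mistakes, but he may then punish the adaptation. A strategy is *safe* if its expected total payoff is never below the minimax guarantee.

Ganzfried and Sandholm [2015] determined which strategies are safe. The player keeps an account. After each round she adds the expected payoff of her mixed strategy against the action she observed, and subtracts the value of the game. Their main characterization (Proposition 7.2) says that, in strategic-form games, a strategy is safe if and only if the exploitability of its current mixed strategy never exceeds the balance. Here the current mixed strategy is determined by the opponent's past actions.

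Their proof has two parts. Sufficiency rests on two inductive lemmas, one computing the expected balance and one showing that the balance stays nonnegative. Necessity is proved by contradiction from the first violation. It uses an opponent who replays a history, best responds once, and then follows a minimax strategy of his own. This suggests a question:

> **Do both directions of the characterization follow from a single calculation?**

We show that they do. The balance minus the current exploitability is *exactly* the smallest balance possible one round later. So the condition says that no history has a negative balance. The opponent can always keep the balance from rising, so only final balances matter. Finally, the smallest final balance is the player's worst-case expected profit. These three observations are the whole proof.

We also treat the companion results of that paper. The theorem that safe deviations from equilibrium exist precisely when the opponent has a "gift" follows in a few lines, for nontrivial strategic-form games played at least twice. For extensive-form games with perfect recall, we reprove the "if" halves of their Propositions 8.6 and 8.9. The "only if" halves are false, as a game with four leaves shows. We give a replacement for strategies that depend only on public observations.

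The account originates with McCracken and Bowling [2004], whose version adds an allowance in each round and is safe in the limit. Jeary and Turrini [2023] adapt the two-step sufficiency argument to approximate equilibria. Other work seeks different guarantees, such as bounded total loss under bandit feedback when a minimax strategy has full support [Müller et al. 2025], or a fixed risk limit per round [Li and Huang 2026]. We know of no proof of the characterization other than the original.

Two ideas that we use are standard elsewhere. Capital is treated as a function on the tree of the opponent's moves in game-theoretic probability [Shafer and Vovk 2001]. In online learning, fixed sequences are known to be worst-case opponents for a player who ignores her own realized actions [Cesa-Bianchi and Lugosi 2006, Chapter 4]. We prove what we need of both.

Sections 2 and 3 fix the model. Section 4 proves the characterization and compares the proof with the original. Section 5 treats gifts, Section 6 treats extensive-form games, and Section 7 concludes.

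## 2. GAME THEORY BACKGROUND

### 2.1. Strategic-form games

The player and the opponent have finite action sets $A$ and $B$. The player receives $u(a,b)$ and the opponent receives $-u(a,b)$. We extend $u$ to mixed strategies by taking expectations. The *value* of the game and the *exploitability* of a mixed strategy $x$ are

$$v=\max_{x}\min_{b\in B}u(x,b),\qquad \operatorname{expl}(x)=v-\min_{b\in B}u(x,b).$$

By the definition of $v$, we have $\operatorname{expl}(x)\ge 0$. We call $x$ a *minimax* (or *equilibrium*) strategy if $\operatorname{expl}(x)=0$.

### 2.2. Repeated games

The game is played for $T\ge1$ rounds. A *history* $h$ is a sequence of actions of the opponent, of length $|h|\le T$. We write $\emptyset$ for the empty history and $hb$ for $h$ followed by $b$.

A *strategy* $\pi$ assigns a mixed strategy $\pi_h$ to each history with $|h|<T$. In round $t$ the player draws $a^t$ from $\pi^t=\pi_{b^1\cdots b^{t-1}}$, while the opponent simultaneously chooses $b^t$. The opponent's strategy $\tau$ is unrestricted: he may randomize and may react to both players' past actions.

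This is the setting of Ganzfried and Sandholm [2015, Sections 3.4 and 7]. They also let the player consult her earlier mixed strategies, but these are already functions of $h$. If she may also consult her own realized actions, the characterization holds in one direction only (Propositions 6.2 and 6.3 below).

## 3. SAFETY

The *expected profit* of $\pi$ against $\tau$ is

$$P(\pi,\tau)=E\left[\sum_{t=1}^T u(a^t,b^t)\right]-Tv.$$

*Definition 3.1.* A strategy $\pi$ is *safe* if $P(\pi,\tau)\ge0$ for every $\tau$.

The *balance* of $\pi$ is the function on histories given by

$$k(\emptyset)=0,\qquad k(hb)=k(h)+u(\pi_h,b)-v.$$

Thus $k(b^1\cdots b^{t-1})$ is the quantity that Ganzfried and Sandholm call $k^t$. Every history can occur, so their condition reads as follows.

*Definition 3.2.* A strategy $\pi$ is *expected-profit-safe* if $\operatorname{expl}(\pi_h)\le k(h)$ whenever $|h|<T$.

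## 4. CHARACTERIZING SAFE STRATEGIES IN STRATEGIC-FORM GAMES

### 4.1. The characterization

PROPOSITION 4.1. *In the setting of Section 2, a strategy $\pi$ is safe if and only if it is expected-profit-safe. More precisely, every $\pi$ satisfies*

$$\min_\tau P(\pi,\tau)\;=\;\min_{|h|=T}k(h)\;=\;\min_{1\le|h|\le T}k(h)\;=\;\min_{|h|<T}\bigl(k(h)-\operatorname{expl}(\pi_h)\bigr).\tag{1}$$

PROOF. Given the past and $b^t$, the action $a^t$ has distribution $\pi^t$, so $E[u(a^t,b^t)]=E[u(\pi^t,b^t)]$. Summing over $t$ gives $P(\pi,\tau)=E[k(b^1\cdots b^T)]$. An average is at least the minimum, and the opponent can play a minimizing sequence. This gives the first equality.

For $|h|<T$, the definitions give

$$\min_{b}k(hb)=k(h)-\operatorname{expl}(\pi_h)\le k(h).\tag{2}$$

By the inequality in (2), every history extends to length $T$ without increasing $k$, which gives the second equality. Minimizing the identity in (2) over $h$ gives the third.

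Safety says that the left end of (1) is nonnegative, and expected-profit-safety says that the right end is. □

### 4.2. Comparison with the original proof

The original proof is not long, and ours shares ingredients with it. The formula $P=E[k]$, reproved above, is Lemma 6.2 of Ganzfried and Sandholm. They also use an opponent who replays a history and best responds, and the inductive step of their Lemma 6.3 is the bound $k(hb)\ge k(h)-\operatorname{expl}(\pi_h)$.

The simplification comes from stating that bound as an identity and minimizing over all histories at once. This removes three things.

1. *The nonnegativity invariant.* By (2), nonnegativity of the balance is a restatement of expected-profit-safety, so it need not be carried from round to round.
2. *The separate converse.* Every step of (1) is an equality. There is no first violation to locate, three-phase opponent to evaluate, or contradiction to derive.
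3. *The minimax theorem.* The original converse uses one opponent strategy that holds every strategy of the player to $v$. We use only $\operatorname{expl}\ge0$, which holds by definition.

The proof also gives more. By (1), the worst-case expected loss of $\pi$ equals the largest amount by which $\operatorname{expl}(\pi_h)$ exceeds $k(h)$. Hence, for $\delta\ge0$, the loss is at most $\delta$ if and only if $\operatorname{expl}(\pi_h)\le k(h)+\delta$ whenever $|h|<T$. The "if" part is remarked on in their footnote 5.

The opponent's payoffs play no role in the proof, and the minimum is attained by a fixed sequence. So the proof applies unchanged to the general-sum and multiplayer games discussed in their Section 2.3, with $B$ the set of action profiles of the other players and $v$ the maximin value.

## 5. GIFTS AND SAFE DEVIATIONS

Proposition 4.1 also tells us when safe play can leave equilibrium. The next result is Proposition 5.3 of Ganzfried and Sandholm, with the implicit assumption $T\ge2$ written out.

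*Definition 5.1.* A mixed strategy $y$ of the opponent is a *gift* if it fails to be a best response to some minimax strategy $x$, that is, if $u(x,y)>v$.

PROPOSITION 5.2. *In the setting of Section 2, suppose that $T\ge2$ and that some mixed strategy of the player is not minimax. Then some safe strategy uses a non-minimax $\pi_h$ if and only if the opponent has a gift.*

PROOF. Suppose there is no gift, and let $h$ be a shortest history at which $\pi_h$ is not minimax. Every earlier increment of the balance is zero, so $k(h)=0<\operatorname{expl}(\pi_h)$. By Proposition 4.1, $\pi$ is not safe.

Now suppose there is a gift. By linearity there are a minimax $x$ and an action $b$ with $\gamma=u(x,b)-v>0$. Exploitability is continuous on the segment from $x$ to a non-minimax strategy, so some $z$ has $0<\operatorname{expl}(z)\le\gamma$. Play $z$ in round 2 if $b^1=b$, and play $x$ in all other cases. The only increment of the balance that can be negative is at least $-\gamma$, and it follows an increment of $\gamma$. Hence $k\ge0$ everywhere, and the strategy is safe by (1). □

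## 6. SAFETY IN EXTENSIVE-FORM GAMES

Now let the stage game be a finite zero-sum extensive-form game with perfect recall. In such a game, each behavioral strategy has a mixed strategy that induces the same distribution of outcomes against every opposing strategy, and conversely [Kuhn 1953]. We therefore let $A$ and $B$ be the sets of pure strategies, drawn at the start of each round, and let $u$ average over chance moves. The mixed strategy $\pi^t$ may now depend on anything the player has observed before round $t$.

### 6.1. The pessimistic balance is sufficient

The player no longer sees $b^t$. She learns only a set $C^t\subseteq B$ that contains it, namely the pure strategies consistent with what she saw. Ganzfried and Sandholm credit her with the worst of these:

$$k^1=0,\qquad k^{t+1}=k^t+\min_{b\in C^t}u(\pi^t,b)-v.\tag{3}$$

In their Algorithm 5, $C^t$ consists of the strategies that take the observed actions on the path of play. In their Algorithm 6, the strategies must take those actions with the revealed private information. In their Section 8.2.2, they must take them with some private information.

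*Definition 6.1.* In this setting, a strategy is *expected-profit-safe* if $\operatorname{expl}(\pi^t)\le k^t$ for all $t$, with probability one against every opponent.

PROPOSITION 6.2. *For any rule (3) with $b^t\in C^t$, every expected-profit-safe strategy is safe.*

PROOF. Bounding the first $T-1$ terms by (3), and the last by the definition of exploitability, gives

$$\sum_{t=1}^T\bigl(u(\pi^t,b^t)-v\bigr)\;\ge\;k^T-\operatorname{expl}(\pi^T)\;\ge\;0.$$

As in the proof of Proposition 4.1, the left side has expectation $P(\pi,\tau)$. □

Taking $C^t=\{b^t\}$ covers strategic-form strategies that depend on the player's own realized actions.

### 6.2. A game in which the pessimistic balance is not necessary

Consider the following game of perfect information. The player chooses $L$, $R$, or $D$. Choosing $R$ ends the game with payoff $0$, and choosing $D$ ends it with payoff $-1$. After $L$, the opponent chooses $n$, which pays the player $0$, or $g$, which pays her $1$. The value is $0$.

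| | $n$ | $g$ |
|---|---|---|
| $L$ | 0 | 1 |
| $R$ | 0 | 0 |
| $D$ | −1 | −1 |

Fig. 1. Strategic form of the counterexample.

PROPOSITION 6.3. *In each of the following settings, there is a game with a safe strategy for $T=2$ that is not expected-profit-safe:*

1. *extensive-form games of perfect information;*
2. *extensive-form games of imperfect information in which the opponent's private information is revealed after each round;*
3. *strategic-form games in which the player may condition on her own realized actions.*

PROOF. For the first setting, use the game above. In round 1, play $L$ and $R$ with probability $\frac12$ each. In round 2, play $D$ if the first outcome was $(L,g)$, and play $R$ otherwise. The total payoff is $0$ on every play, so the strategy is safe. Against an opponent who chooses $g$, the outcome $(L,g)$ has probability $\frac12$. After it we have $C^1=\{g\}$, and

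$$k^2=u(\pi^1,g)=\tfrac12<1=\operatorname{expl}(D).$$

For the second setting, privately deal the opponent one of two equally likely cards. The card does not affect payoffs and is revealed after the round. The same strategy is safe. After $(L,g)$, the minimizer in (3) plays $n$ with the other card, so $k^2=\frac14<1$.

For the third setting, use the same strategy in the matrix game of Figure 1. The calculation is that of the first setting. □

The first two cases refute the "only if" statements of Propositions 8.6 and 8.9 of Ganzfried and Sandholm. In both, the strategy reacts only to the opponent's observed actions, since $g$ is observed exactly when the outcome is $(L,g)$.

The published argument takes the balance to be deterministic whenever the opponent is. That is true in the setting of Section 2. In a game tree, however, what the player observes depends on her own randomization. In the perfect-information example, against the pure strategy $g$, the balance $k^2$ is $\frac12$ after $L$ and $0$ after $R$.

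### 6.3. A characterization when observations are public

The example suggests letting the player distribute her balance unevenly over the possible observations. Suppose each round ends with an observation $o$ from a finite set, drawn with probability $Q(o\mid a,b)$ and seen by both players. For instance, $o$ may be the leaf reached, if the game has perfect information or all private information is revealed. We extend $Q$ linearly to mixed strategies.

In this subsection, a history $h$ is a sequence of observations. The proof below is the usual dynamic programming argument [Bellman 1957].

PROPOSITION 6.4. *Suppose the player's mixed strategy $\pi_h$ depends only on the public history $h$. Then $\pi$ is safe if and only if there is a function $K\ge0$ on histories such that $K(\emptyset)=0$ and*

$$\sum_o Q(o\mid\pi_h,b)\,K(ho)\;\le\;K(h)+u(\pi_h,b)-v\qquad\text{for all } |h|<T,\ b\in B.\tag{4}$$

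PROOF. Let $H$ be the final history. For any $K$ satisfying (4), taking expectations along the play and summing over the rounds gives

$$E[K(H)]\le K(\emptyset)+P(\pi,\tau).\tag{5}$$

If $K\ge0$ and $K(\emptyset)=0$, then $\pi$ is therefore safe.

Conversely, suppose $\pi$ is safe. Set $K(h)=0$ for $|h|=T$, and define backward

$$K(h)=\max_b\Bigl[v-u(\pi_h,b)+\sum_oQ(o\mid\pi_h,b)\,K(ho)\Bigr].$$

Then (4) holds. Choosing $b$ to minimize $u(\pi_h,b)$ shows, by backward induction, that $K\ge0$. The opponent sees $h$, so he can always play a maximizing $b$. Against this opponent (5) is an equality, which gives $K(\emptyset)=-P(\pi,\tau)\le0$. Hence $K(\emptyset)=0$. □

In the perfect-information example, we may take $K=1$ at the one-round history $(L,g)$ and $K=0$ elsewhere.

## 7. CONCLUSIONS AND FUTURE RESEARCH

In a finitely repeated strategic-form game, when the player's mixed strategy is determined by the opponent's past actions, her worst-case expected profit is the smallest balance that any history produces. Both directions of the characterization of Ganzfried and Sandholm follow from this, as does their theorem on gifts. In extensive-form games with perfect recall, their pessimistic balance guarantees safety but excludes some safe strategies.

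Proposition 6.4 recovers the excluded strategies when they depend only on public observations. It does not address strategies that use observations hidden from the opponent, and it would be useful to have an equally simple description of those. It also remains to be seen how much the extra freedom in (4) is worth in games such as poker.
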